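# When a jump in the slopes squares the rate of sparse quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate may affect some quantiles of a trait and not others. A standard model for this takes the slopes to be step functions of the quantile level. This model is studied with $n$ observations, $p$ sub-Gaussian covariates, at most $s$ nonzero slopes per level, a fixed number of steps and a regular error density. Let $\varepsilon=s\log(np)/n$, so that the usual $\ell_2$ rate is $\sqrt\varepsilon$. Because quantiles cannot cross, every jump in the slopes opens a gap in the conditional support of the response. If the gaps are nondegenerate, one jump larger than $C\varepsilon$ allows all slopes at all levels to be estimated at the rate $\varepsilon$. When $\log(p/s)\asymp\log(np)$, this rate is minimax, and the minimax rate is $\sqrt\varepsilon$ if all jumps are below $c\varepsilon$. A polynomial-time algorithm attains the rate $\varepsilon$ if there is a jump and every nonzero jump exceeds $C\varepsilon^{3/4}$. In the same range of dimensions, estimators that are polynomials of degree $D$ in the covariates cannot improve on $\sqrt\varepsilon$ when the jump is below $c\varepsilon^{3/4}/D$. The proposed estimators are tuned using $s$ and the regularity constants.

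## 1. Introduction

The effect of a genomic feature on a quantitative trait can differ between the lower and upper parts of the trait's distribution. Quantile regression (Koenker and Bassett, 1978) describes this with slopes that depend on the quantile level. He et al. (2016) used the term *heterogeneous sparsity* for the case in which most covariates are inactive at every level and some others are active at only a few levels. They proposed a joint estimator for several levels, analyzed it for $p=o(n^{1/2})$, and left the theory for $p>n$ open. Their experiments on heterogeneous sparsity use slopes that are step functions of the level. This article asks how much can be gained from that structure.

Earlier work on penalized quantile regression falls into two groups. The first estimates the slopes level by level, and obtains errors of order $\sqrt{s\log p/n}$ or the oracle order $\sqrt{s/n}$ (Belloni and Chernozhukov, 2011; Wang et al., 2012). Zheng et al. (2015) treat a continuum of levels. The second group pools levels, through common slopes (Zou and Yuan, 2008) or through fusion penalties that favor piecewise constant slopes (Jiang et al., 2013, 2014). These methods, like the efficient scores of Chen et al. (2017), reduce asymptotic variances but keep the root-$n$ scale.

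We show that the available gain is much larger. If the slopes jump at some level, the quantile planes on the two sides of the jump are distinct and cannot cross. No response falls between them. Each edge of this gap carries a whole slope vector, including the slopes that do not jump. Thus one covariate that switches on can sharpen the estimation of all the others.

For a single jump of size $\delta$, and with $\varepsilon=s\log(np)/n$, the results are as follows under the conditions of Section 3.

| Size of the jump | Minimax $\ell_2$ error | Computation |
|---|---|---|
| $\delta\le c\varepsilon$ | $\sqrt\varepsilon$ | attained by the $\ell_1$ penalty |
| $C\varepsilon\le\delta\le c\varepsilon^{3/4}/D$ | $\varepsilon$ | estimators of degree $D$ have root mean squared error at least $c\sqrt\varepsilon$ |
| $\delta\ge C\varepsilon^{3/4}$ | $\varepsilon$ | attained in polynomial time |

The upper bounds also cover continuous transitions that are spread over a short range of levels.

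That a discontinuous density permits the rate $1/n$ is classical in fixed dimension (Smith, 1994; Chernozhukov and Hong, 2004). Yi and Neykov (2024) obtained fast rates for regression with uniform errors, including a sparse version. In our problem the discontinuity lies inside an unknown distribution, at an unknown level. The gap can also be much narrower than the error of ordinary quantile regression, so that a preliminary fit does not tell which nearby observations lie on which side. This is the source of the two thresholds. The closest computational result known to us is that of Diakonikolas et al. (2025), who give statistical query lower bounds for regression whose errors have an atom.

Several tools are borrowed. Our criterion is of excess-mass type (Müller and Sawitzki, 1991). The algorithm combines a search for a low-density hyperplane (Pavlidis et al., 2016) with iterative hard thresholding (Jain et al., 2014). Low-degree estimation bounds were developed by Schramm and Wein (2022). Allowing arbitrary transformations of the response follows Damian et al. (2024), and matching moments along a hidden direction follows Diakonikolas et al. (2017).

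Section 2 gives the model and the estimators, and Section 3 states the theorems. Section 4 checks the conditions in examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Method

### 2.1. Data and Model

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z)$, where $Z\in\mathbb R^p$. Write $U=(1,Z^{\rm T})^{\rm T}$ and $\iota=(1,0,\dots,0)^{\rm T}$, and let $\|\cdot\|$ be the Euclidean norm.

Fix $M\ge2$ working levels $0<\tau_1<\dots<\tau_M<1$. Between consecutive levels lie unknown breakpoints $t_m\in(\tau_m,\tau_{m+1})$. With $t_0=0$ and $t_M=1$, the model is

$$Q_\tau(Y\mid Z)=F^{-1}(\tau)+U^{\rm T}\theta_m,\qquad t_{m-1}<\tau\le t_m. \tag{1}$$

Here $F$ is an unknown distribution function and $\theta_m=(\gamma_{m0},\gamma_m^{\rm T})^{\rm T}$. Each slope vector $\gamma_m$ has at most $s\ge 1$ nonzero entries. The supports may differ, and consecutive $\theta_m$ may be equal.

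To allow gradual transitions, we require (1) only at levels farther than $w\ge0$ from $t_1,\dots,t_{M-1}$. The step model is the case $w=0$. Put

$$\varepsilon=\frac{s\log(np)}n,\qquad \bar\varepsilon=\varepsilon+w.$$

The $m$th gap and its mean width are

$$G_m=U^{\rm T}(\theta_{m+1}-\theta_m),\qquad \delta_m=EG_m,$$

and $\delta=\max_m\delta_m$. When $w=0$, monotonicity of quantiles forces $G_m\ge0$. Lemma 1 shows that $\delta_m\asymp\|\theta_{m+1}-\theta_m\|$, so we also call $\delta_m$ the size of the jump. The lower and upper edges of the gap are the planes with coefficients

$$a_m^*=\theta_m+F^{-1}(t_m)\iota,\qquad b_m^*=\theta_{m+1}+F^{-1}(t_m)\iota .$$

Their slopes are $\gamma_m$ and $\gamma_{m+1}$.

The estimators use the constant $C_0$ of Section 3 and tuning constants $A_0,\dots,A_5,\kappa,\zeta,N$, which are chosen in the Appendix. Let $k=\lceil(1+4\kappa^{-4})(2s+1)\rceil$. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, define the pilot estimates

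$$\tilde\vartheta_m\in\arg\min_\vartheta\ \frac1n\sum_{i=1}^n\rho_{\tau_m}(Y_i-U_i^{\rm T}\vartheta)+A_0\sqrt{\frac{\log(np)}n}\,\|\vartheta\|_1 .$$

Let $\mathcal A_m$ be the set of pairs $(a,b)$ of $k$-sparse vectors such that, for some $x,y\in[0,C_0]$,

$$\|a-\tilde\vartheta_m-x\iota\|\le\varepsilon^{1/4},\qquad \|b-\tilde\vartheta_{m+1}+y\iota\|\le\varepsilon^{1/4}.$$

We look in this set for a slab that is wide and nearly empty, using the criterion

$$W_n(a,b)=\frac1n\sum_{i=1}^n\Big\{U_i^{\rm T}(b-a)-4C_0\,I(U_i^{\rm T}a<Y_i<U_i^{\rm T}b)\Big\}. \tag{2}$$

Let $(\hat a_m,\hat b_m)$ maximize $W_n$ over $\mathcal A_m$. A maximizer exists because $W_n$ is upper semicontinuous and $\mathcal A_m$ is compact. Gap $m$ is *declared* if $W_n(\hat a_m,\hat b_m)>T$. We define $\hat\gamma_m$ as the slope of the first available vector in the following list:

1. $\hat a_m$, if gap $m$ is declared;
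2. $\hat b_j$, for the largest declared $j<m$;
3. $\hat a_j$, for the smallest declared $j>m$;
4. $\tilde\vartheta_1$.

The *exhaustive estimator* is this procedure with $T=A_5\bar\varepsilon$.

### 2.2. Implementation

The *iterative estimator* uses $T=A_5(\varepsilon^{3/4}+w)$ and maximizes (2) over a list of candidates, constructed as follows.

Fix an odd, twice continuously differentiable, piecewise polynomial function $\psi$. It is supported on $[-1,1]$, is nonnegative on $[0,1]$, and satisfies $\psi(x)=x$ for $|x|\le1/2$. For $\varphi\in\{\psi,\psi'\}$, put

$$S_\varphi(\theta,h)=\frac1n\sum_{i=1}^nU_i\,\varphi\Big(\frac{Y_i-U_i^{\rm T}\theta}h\Big),\qquad \Sigma_n=\frac1n\sum_{i=1}^nU_iU_i^{\rm T}.$$

Let $\mathcal H$ keep the $k$ entries of largest absolute value and set the others to zero. A *run* with field $g$ consists of $N$ iterations of $\theta\leftarrow\mathcal H\{\theta-\kappa g(\theta)\}$. Let $r=A_1\sqrt\varepsilon$.

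For each $m<M$, perform the steps below for all $x,y,\hat f\in\{\sqrt\varepsilon,2\sqrt\varepsilon,3\sqrt\varepsilon,\dots\}\cap(0,C_0]$ and all $d\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,C_0]$. These are guesses of two intercept shifts, the error density at the breakpoint, and $\delta_m$.

**Step 1 (start).** Set $a=\mathcal H(\tilde\vartheta_m+x\iota)$ and $b=\mathcal H(\tilde\vartheta_{m+1}-y\iota)$. If $\zeta d\ge r$, go to Step 4.

**Step 2 (middle of the gap).** Set $\theta=\mathcal H\{(a+b)/2\}$. Let $J\ge0$ be the smallest integer with $2^Jd\ge2r$. For $\sigma=2^Jd,\dots,2d,d$, update $\theta$ by a run with field $(A_4\sigma/d)\,S_\psi(\cdot,A_4\sigma)$.

**Step 3 (width).** Starting from $v=0$, make a run with field $g(v)=\Sigma_nv+S_{\psi'}(\theta,A_4d)/\hat f$. Reset $a=\mathcal H(\theta-v/2)$ and $b=\mathcal H(\theta+v/2)$.

**Step 4 (edges).** For $\sigma=\zeta d,\zeta d/2,\dots$, as long as $\sigma\ge A_3\bar\varepsilon$, update $a$ by a run with field $-S_{\psi'}(\cdot,A_2\sigma)$ and $b$ by a run with field $S_{\psi'}(\cdot,A_2\sigma)$.

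The resulting pair is added to the list if it belongs to $\mathcal A_m$. If the list is empty, the gap is not declared.

## 3. Theoretical Properties

Let $\Sigma=E(UU^{\rm T})$. We impose the following conditions for a constant $C_0\ge1$, with $c_0=1/C_0$.

**(L1)** $F$ has a density $f\le C_0$. On $[F^{-1}(\tau_1)-c_0,\,F^{-1}(\tau_M)+c_0]$, the density is at least $c_0$ and is $C_0$-Lipschitz. Also, $\tau_m+c_0\le t_m\le\tau_{m+1}-c_0$.

**(L2)** $\lambda_{\min}(\Sigma)\ge c_0$, and $E\exp\{(U^{\rm T}u)^2/C_0\}\le2$ for every unit vector $u$.

**(L3)** $G_m\ge0$ almost surely and $\delta_m\le C_0$. If $\delta_m>0$, then

$$\lambda_{\min}\big[E\{UU^{\rm T}I(G_m>0)\}\big]\ge c_0,\qquad P(0<G_m\le x\delta_m)\le C_0\sqrt x\quad\text{for all }x>0.$$

**(L4)** $w\le\sqrt\varepsilon$ and $\varepsilon\le\varepsilon_0$, for a sufficiently small constant $\varepsilon_0$.

The tuning constants, $\varepsilon_0$, and the generic positive constants $c,C$ depend only on $C_0$ and the working levels. Condition (L3) requires the subjects who have a gap to form a nondegenerate design. Condition (L4) allows $s\log(np)$ to be a small multiple of $n$.

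**Theorem 1.** *Under (L1)–(L4), with probability at least $1-C/n$, the exhaustive estimator satisfies*

$$\max_m\|\hat\gamma_m-\gamma_m\|\le\begin{cases}C(\varepsilon+w)&\text{if }\delta>4A_5(\varepsilon+w),\\ C\sqrt\varepsilon&\text{otherwise.}\end{cases}$$

*On the same event, whatever the value of $\delta$, every contrast $\gamma_m-\gamma_l$ is estimated with error at most $C(\varepsilon+w)$.*

For $w=0$, the first rate is smaller than the oracle order $\sqrt{s/n}$ whenever $s\log^2(np)=o(n)$. One jump suffices for all $M$ slope vectors.

The theorem also gives variable selection. Suppose that the first case holds and that all nonzero slopes are at least $\gamma_{\min}$ in absolute value. Threshold the estimates at $\gamma_{\min}/2$. Each wrong decision contributes at least $\gamma_{\min}^2/4$ to the squared error, so there are at most $C\bar\varepsilon^2/\gamma_{\min}^2$ of them. The whole pattern of heterogeneous sparsity is therefore recovered once $\gamma_{\min}$ exceeds a constant multiple of $\bar\varepsilon$.

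**Theorem 2.** *Assume (L1)–(L4) and let $T=A_5(\varepsilon^{3/4}+w)$. The iterative estimator is computable in time polynomial in $n$ and $p$. With probability at least $1-C/n$, it has the following properties.*

*(a) If $\delta_m>4T$, then $\hat\gamma_m$ and $\hat\gamma_{m+1}$ have errors at most $C(\varepsilon+w)$.*

*(b) If $\delta>4T$, then $\max_m\|\hat\gamma_m-\gamma_m\|\le C(\varepsilon+w+\delta_-)$. Here $\delta_-$ is the largest $\delta_m$ not exceeding $4T$, or zero if there is none.*

*(c) For every $\delta$, each $\hat\gamma_m$ has error at most $C\sqrt\varepsilon$, and each contrast has error at most $CT$.*

Thus the algorithm finds gaps far narrower than the pilot error $\sqrt\varepsilon$. The exponent $3/4$ has a simple explanation. At a bandwidth $h\ge\delta$, the gap contributes a signal of order $\delta$ to $S_\psi$, while the noise has order $\sqrt{h\varepsilon}$. The pilot allows us to start at $h\asymp\sqrt\varepsilon$, where the noise has order $\varepsilon^{3/4}$. Once the first run succeeds, the bandwidth and the noise both decrease.

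For the lower bounds we use the following *Gaussian submodel*. Let $t_1=(\tau_1+\tau_2)/2$ and $Z=(Z_1,X^{\rm T})^{\rm T}$. Take $Z_1$ uniform on $[1/2,3/2]$, $X\sim N(0,I_{p-1})$ and $e\sim N(-\Phi^{-1}(t_1),1)$, all independent. Let

$$Y=X^{\rm T}\beta+e+\delta Z_1I(e>0), \tag{3}$$

where $\beta$ is $(s-1)$-sparse and $0\le\delta\le C_0$. The covariate $Z_1$ is active only above level $t_1$, and $\beta$ is part of every $\gamma_m$. This submodel satisfies (L1)–(L3) with $w=0$ when $C_0$ is large enough.

**Theorem 3.** *Suppose that $s\ge2$, $\log(p/s)\ge c_0\log(np)$ and $\varepsilon\le\varepsilon_0$. In model (3), even with $\delta$ known,*

$$\inf_{\hat\beta}\sup_\beta P_\beta\big(\|\hat\beta-\beta\|\ge c\varepsilon\big)\ge\tfrac12 .$$

*If $\delta\le c\varepsilon$, the same bound holds with the error $c\varepsilon$ replaced by $c\sqrt\varepsilon$.*

Theorems 1 and 3 show that the minimax rate of the step model falls from $\sqrt\varepsilon$ to $\varepsilon$ while $\delta$ changes by only a constant factor.

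Say that an estimator has *degree $D$* if each of its coordinates is a polynomial in $X_1,\dots,X_n$, of degree at most $D$ in each $X_i$. The coefficients may be arbitrary measurable functions of all the responses and all the values of $Z_1$. This class contains the polynomials of total degree $D$ in the covariates.

**Theorem 4.** *Under the assumptions of Theorem 3, there is a finite set $\mathcal B$ of $(s-1)$-sparse vectors with the following properties in model (3).*

*(a) If $D\ge1$ and $\delta\le c\varepsilon^{3/4}/D$, every estimator of degree $D$ satisfies*

$$\max_{\beta\in\mathcal B}E_\beta\|\hat\beta-\beta\|^2\ge c\varepsilon .$$

*(b) If $\varepsilon^{3/4}\sqrt{\log(np)}=o(\delta)$ and $\delta=o(\sqrt\varepsilon)$ as $n\to\infty$, then this maximum is $o(\varepsilon)$ for some estimator of degree one.*

The threshold in Theorem 2 is therefore also the threshold for this class on $\mathcal B$, up to the degree and a logarithmic factor. To prove part (a), we replace the gap by a shallow perturbation of the density that leaves the first $2D$ conditional moments of the covariates unchanged. An estimator of degree $D$ has the same risk in both models, and in the modified model no estimator can improve on $\sqrt\varepsilon$.

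## 4. Examples

*The design of He et al. (2016).* Their step designs have working levels $0.25,0.5,0.75$ and breakpoints $0.3,0.7$. The distribution $F$ is normal, $t_3$ or exponential, and each of these satisfies (L1). The covariates are absolute values of normal vectors in independent blocks of five. They satisfy (L2) after centering, which changes only intercepts. In their first step design, the gaps are $0.7Z_8$ and $0.1(Z_1+Z_6)$ in the uncentered covariates. These are positive and have bounded densities, so (L3) holds. As $n$ and $p$ grow with $\log p=o(n)$, Theorem 2 gives errors $O_p\{\log(np)/n\}$ for all three slope vectors.

*Genotypes.* Let the covariates be centered, independent allele counts in $\{0,1,2\}$, with all genotype probabilities bounded below. Suppose that one variant switches on at $t_m$, so that $G_m$ is a positive multiple of its uncentered count. Noncarriers have no gap. The carriers comprise two genotypes, so (L3) still holds. It would fail for a binary covariate with a gap in only one class.

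*Smooth transitions.* On $[t_m-w,t_m+w]$, let the conditional quantile be $F^{-1}(\tau)+U^{\rm T}\theta_m+\omega(\tau)G_m$, where $\omega$ increases smoothly from 0 to 1. The slopes are then smooth in $\tau$, and there is no empty region between the two planes. For jumps of fixed size, Theorem 2 still improves on $\sqrt\varepsilon$ whenever $w=o(\sqrt\varepsilon)$.

## 5. Discussion

With piecewise constant slopes, the observations next to a jump determine the regression far more precisely than check-loss fits at fixed levels do. The root-$n$ oracle property is then not the limit of what can be achieved, either in estimation or in selection.

The results have several limitations. They require abrupt or rapid transitions and give no improvement for slopes that vary slowly. The tuning uses bounds on $s$, $w$ and $C_0$. The constants have not been optimized, and no numerical performance is claimed. Theorem 4 concerns a restricted class of estimators. It is evidence of a computational barrier when $s$ grows, but it is not a lower bound for all polynomial-time algorithms. When $s$ is bounded, the supports can be enumerated and no such barrier is expected.

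## Appendix

### Computation time

The pilots require $M$ linear programs. There are $O(\varepsilon^{-3/2}\log n)$ choices of $(x,y,\hat f,d)$, and each requires $O(\log n)$ runs. A run takes $O(np)$ arithmetic operations. Since $\varepsilon\ge1/n$, the cost after the pilots is $O(n^{5/2}p\log^2n)$.

### Proof of the theorems

We may write $Y=Q_V(Y\mid Z)$, where $V$ is uniform on $(0,1)$ and independent of $Z$. Let $Y^\circ$ be the right side of (1) evaluated at $\tau=V$. Then $Y=Y^\circ$ unless $V$ lies in a fixed set of measure at most $2Mw$. Since the gaps are nonnegative, $Y^\circ$ has a conditional density $f^\circ\le C_0$.

In Lemmas 1–6 we assume (L1)–(L4) and fix one gap $m$. We abbreviate $G=G_m$, $a^*=a_m^*$ and $b^*=b_m^*$, and put

$$\Delta=b^*-a^*,\qquad I^*=[U^{\rm T}a^*,U^{\rm T}b^*],\qquad f_0=f\{F^{-1}(t_m)\}.$$

The vectors $a^*$, $b^*$ and $(a^*+b^*)/2$ are called *targets*. They and $\Delta$ are $(2s+1)$-sparse. Let $\vartheta_m=\theta_m+F^{-1}(\tau_m)\iota$ and $c_1=c_0^2/2$. An interval of length $c_1$ has $F$-probability at most $c_0/2$.

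**Lemma 1.** *(a) For all $u$, $E|U^{\rm T}u|\asymp\|u\|$. In particular, $\delta_m\asymp\|\Delta\|$.*

*(b) If $\delta_m>0$, then $E\min(G,|U^{\rm T}u|)\ge c\min(\delta_m,\|u\|)$. Moreover, there is a constant $\kappa\in(0,1)$ such that, for $d\in[\delta_m/2,\delta_m]$, the matrices*

$$\Sigma,\qquad B_1=f_0E\{UU^{\rm T}I(G>0)\},\qquad B_2=f_0E(GUU^{\rm T})/d$$

*have eigenvalues in $[\kappa,1/\kappa]$.*

*(c) Let $\theta^*$ be a target and $R=U^{\rm T}(\theta-\theta^*)$. For $\varphi\in\{\psi,\psi'\}$ and $h>0$,*

$$E\Big\{\varphi\Big(\frac{Y^\circ-U^{\rm T}\theta}h\Big)\Big|\,Z\Big\}=-f_0\int_{U^{\rm T}(a^*-\theta)}^{U^{\rm T}(b^*-\theta)}\varphi(t/h)\,dt+O\{h(h+|R|)\}. \tag{4}$$

**Proof of Lemma 1.** Let $u$ be a unit vector. By (L2) and the Paley–Zygmund inequality, $P(|U^{\rm T}u|\ge c)\ge c$. This gives the lower bound in (a), and the upper bound follows from (L2). Since $G\ge0$, we have $\delta_m=E|U^{\rm T}\Delta|$.

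By (L3) and Cauchy–Schwarz, $E\{(U^{\rm T}u)^2I(0<G\le x\delta_m)\}\le Cx^{1/4}$. Hence $E\{(U^{\rm T}u)^2I(G>x_0\delta_m)\}\ge c_0/2$ for a small constant $x_0$. Paley–Zygmund now gives

$$P(|U^{\rm T}u|\ge c,\ G>x_0\delta_m)\ge c.$$

This proves the lower bounds in (b). The upper bounds follow from (L2) and $EG^2\le C\delta_m^2$.

The density $f^\circ$ vanishes inside $I^*$. At a distance $t\le c_1$ below or above $I^*$, it equals $f\{F^{-1}(t_m)\mp t\}$. By the Lipschitz condition, and by boundedness at larger distances,

$$|f^\circ(y\mid Z)-f_0I(y\notin I^*)|\le C\operatorname{dist}(y,I^*)$$

for almost all $y$. Multiply by $\varphi\{(y-U^{\rm T}\theta)/h\}$ and integrate. Since $\int\varphi=0$ and $U^{\rm T}\theta^*\in I^*$, we obtain (4). $\Box$

From now on $\kappa$ is the constant of Lemma 1. Let $\|v\|_*$ be the largest Euclidean norm of a subvector of $v$ with at most $3k$ entries. Let $P_n(a,b)$ be the fraction of observations with $U_i^{\rm T}a<Y_i<U_i^{\rm T}b$. Put

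$$P^\circ(a,b)=P(U^{\rm T}a<Y^\circ<U^{\rm T}b),\qquad S_\varphi^\circ(\theta,h)=E\big[U\varphi\{(Y^\circ-U^{\rm T}\theta)/h\}\big].$$

**Lemma 2.** *With probability at least $1-C/n$, the following hold simultaneously.*

*(a) $|u^{\rm T}(\Sigma_n-\Sigma)v|\le C\sqrt\varepsilon$ for all $3k$-sparse unit vectors $u,v$.*

*(b) $n^{-1}\sum_i|U_i^{\rm T}u|\,I(Y_i\ne Y_i^\circ)\le C\bar\varepsilon$ for all such $u$.*

*(c) $\frac12P^\circ(a,b)-C\bar\varepsilon\le P_n(a,b)\le2P^\circ(a,b)+C\bar\varepsilon$ for all $k$-sparse $a,b$.*

*(d) $\|S_\varphi(\theta,h)-S^\circ_\varphi(\theta,h)\|_*\le C(\sqrt{h\varepsilon}+\bar\varepsilon)$ for $\varphi\in\{\psi,\psi'\}$, all $h\in[\varepsilon,1]$, and all $k$-sparse $\theta$ within distance one of a target.*

**Proof of Lemma 2.** We use Bernstein's inequality in the following form. If $E|\xi|^j\le j!\,\nu C^j$ for all $j\ge2$, then the mean of $n$ copies of $\xi$ deviates from $E\xi$ by more than $C'(\sqrt{\nu t}+t)$ with probability at most $2\exp(-nt)$. With $t$ a large multiple of $\varepsilon$, this controls $\exp(Cn\varepsilon)$ variables simultaneously with the required probability.

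Taking a $1/4$-net of the unit sphere on every support of size $3k$ produces at most $\exp(Cn\varepsilon)$ vectors. Passing from these nets to the spheres costs a constant factor, both for seminorms and for bilinear forms. Part (a) follows with $\nu=1$.

For (b), bound the indicator by the indicator that $V_i$ lies within $w$ of a breakpoint. The latter is independent of $U_i$. Both the expectation and $\nu$ are then $O(w)$.

For (c), the slabs with $k$-sparse edges cut out at most $\{(p+1)(2n+1)\}^{Ck}\le\exp(Cn\varepsilon)$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) therefore give

$$P^\circ-P_n^\circ\le C\sqrt{\varepsilon P^\circ},\qquad P_n^\circ-P^\circ\le C\sqrt{\varepsilon P_n^\circ}$$

uniformly over these slabs, where $P_n^\circ$ is computed from the $Y_i^\circ$. By (b) with $u=\iota$, we have $|P_n-P_n^\circ|\le C\bar\varepsilon$. This proves (c).

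For (d), replacing $Y_i$ by $Y_i^\circ$ costs $C\bar\varepsilon$ by (b). Given $Z$, the kernel is nonzero with probability at most $2C_0h$. So Bernstein's inequality applies to $U^{\rm T}u\,\varphi\{(Y^\circ-U^{\rm T}\theta)/h\}$ with $\nu=h$. Apply it on the nets for $u$ and on an $n^{-2}$-net for $(\theta,h)$ on each support. There are again at most $\exp(Cn\varepsilon)$ points. By (a) and (L2), both the empirical and the population maps are Lipschitz in $(\theta,h)$ for the norm $\|\cdot\|_*$, with constant $C/\varepsilon\le Cn$. The discretization error is at most $C/n\le C\varepsilon$. $\Box$

The next lemma follows the argument of Belloni and Chernozhukov (2011). We include it because our conditional density is discontinuous.

**Lemma 3.** *If $A_0$ is a sufficiently large constant, then $\max_l\|\tilde\vartheta_l-\vartheta_l\|\le C\sqrt\varepsilon$ with probability at least $1-C/n$.*

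**Proof of Lemma 3.** Let $\lambda$ be the penalty level. Let $L_n(v)$ be the empirical check loss at $\vartheta_l+v$ minus that at $\vartheta_l$, and put $L=EL_n$. Within distance $c_1$ of $U^{\rm T}\vartheta_l$, the conditional density of $Y$ is at least $c_0$. Hence, for $\|v\|\le1$,

$$L(v)\ge\tfrac12c_0E\min\{(U^{\rm T}v)^2,c_1^2\}\ge c\|v\|^2 .$$

The vector $n^{-1}\sum_iU_i\{I(V_i\le\tau_l)-\tau_l\}$ is a subgradient of $L_n$ at zero. Its maximum norm is at most $\lambda/2$ with probability at least $1-C/n$. On this event, suppose that the penalized objective at $\vartheta_l+v$ is no larger than at $\vartheta_l$. Then the $\ell_1$ norm of $v$ off the support of $\vartheta_l$ is at most three times that on the support. Therefore $\|v\|_1\le4\sqrt{s+1}\,\|v\|$.

Let $\Omega_\varrho=\sup_{\|v\|_1\le\varrho}|L_n(v)-L(v)|$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\eta_i$,

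$$E\exp(t\Omega_\varrho)\le E\exp\Big(4t\varrho\Big\|\frac1n\sum_i\eta_iU_i\Big\|_\infty\Big)\le2(p+1)\exp(Ct^2\varrho^2/n).$$

For fixed $\varrho$, it follows that $\Omega_\varrho\le C\varrho\sqrt{\log(np)/n}$ with probability at least $1-C/n$.

Suppose that $\|\tilde\vartheta_l-\vartheta_l\|>r'=K\sqrt\varepsilon$. By convexity, there is a $v$ with $\|v\|=r'$, $\|v\|_1\le4\sqrt{s+1}\,r'$ and $L_n(v)\le\lambda\|v\|_1$. The preceding bounds give $cr'^2\le C\sqrt\varepsilon\,r'$, which is false for a large constant $K$. $\Box$

We now work on the events of Lemmas 2 and 3. Expectations refer to a new observation, with all coefficient vectors held fixed. Put $\bar G=n^{-1}\sum_iU_i^{\rm T}\Delta$.

**Lemma 4.** *We have $(a^*,b^*)\in\mathcal A_m$ and $\delta_m/2\le\bar G\le2\delta_m$. For every $(a,b)\in\mathcal A_m$, with $\varrho=\|a-a^*\|+\|b-b^*\|$,*

$$c\min(\delta_m,\varrho)-C\bar\varepsilon\ \le\ \bar G-W_n(a,b)\ \le\ C(\varrho+\bar\varepsilon). \tag{5}$$

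**Proof of Lemma 4.** By (L1), $a^*-\vartheta_m$ and $\vartheta_{m+1}-b^*$ are multiples of $\iota$ with coefficients in $[0,C_0]$. Lemma 3 then gives the first claim. Lemmas 1(a) and 2(a) give $|\bar G-\delta_m|\le C\sqrt\varepsilon\,\delta_m$, which is the second.

Put $v=b-a-\Delta$, and let $I_{ab}=(U^{\rm T}a,U^{\rm T}b)$, which may be empty. Then

$$\bar G-W_n(a,b)=-\frac1n\sum_iU_i^{\rm T}v+4C_0P_n(a,b).$$

Since $P^\circ(a,b)\le C_0E|I_{ab}\setminus I^*|\le C\varrho$, Lemma 2 gives the upper bound in (5).

For the lower bound, consider the band $[U^{\rm T}\vartheta_m-c_1,\,U^{\rm T}\vartheta_{m+1}+c_1]$. On this band, $f^\circ\ge c_0$ outside $I^*$. By the definition of $\mathcal A_m$, Lemma 3 and (L2), the band contains $I_{ab}$ except with probability $C\exp(-c/\sqrt\varepsilon)\le C\varepsilon^2$. Also $\|b-a\|\le C$. Cauchy–Schwarz therefore gives

$$P^\circ(a,b)\ge c_0E|I_{ab}\setminus I^*|-C\varepsilon .$$

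Define $\ell=-U^{\rm T}v+2|I_{ab}\setminus I^*|$. By Lemma 2,

$$\bar G-W_n(a,b)\ge E\ell-C\sqrt\varepsilon\,\|v\|-C\bar\varepsilon. \tag{6}$$

If $U^{\rm T}a\le U^{\rm T}b$, then $\ell$ is the length of the symmetric difference of $I_{ab}$ and $I^*$. Otherwise $\ell=G+U^{\rm T}(a-b)$. In both cases,

$$\ell\ge|U^{\rm T}v|,\qquad \ell\ge\min\{G,\ |U^{\rm T}(a-a^*)|+|U^{\rm T}(b-b^*)|\}.$$

By the first inequality and Lemma 1(a), $C\sqrt\varepsilon\,\|v\|\le E\ell/2$. By the second and Lemma 1(b), $E\ell\ge c\min(\delta_m,\varrho)$. Substitution in (6) completes the proof. $\Box$

The following lemma is a version of the hard thresholding argument of Jain et al. (2014).

**Lemma 5.** *Let $\theta^*$ be $(2s+1)$-sparse.*

*(a) For every $z$, $\|\mathcal H(z)-\theta^*\|\le(1+\kappa^2/2)\|z-\theta^*\|_*$.*

*(b) Let $B$ be symmetric with eigenvalues in $[\kappa,1/\kappa]$, and let $\alpha\in(0,1)$. Suppose that*

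$$\|g(\theta)-B(\theta-\theta^*)\|_*\le\kappa\alpha\sigma/8$$

*for all $k$-sparse $\theta$ with $\|\theta-\theta^*\|\le\sigma$. If $N\ge2\kappa^{-2}\log(2/\alpha)$, then a run started at any such $\theta$ ends within $\alpha\sigma$ of $\theta^*$.*

**Proof of Lemma 5.** Part (a) is trivial if $k\ge p+1$. Otherwise, put $s'=2s+1$, and let $\mathcal J$ be the union of the retained indices and the support of $\theta^*$. At least $k-s'$ retained indices lie outside that support. Every discarded entry of $z$ thus has square at most $\|(z-\theta^*)_{\mathcal J}\|^2/(k-s')$. At most $s'$ entries in $\mathcal J$ are discarded, and $\{s'/(k-s')\}^{1/2}\le\kappa^2/2$. The triangle inequality gives (a).

The matrix $I-\kappa B$ has operator norm at most $1-\kappa^2$. By (a), one iteration takes an error $t\le\sigma$ to an error at most

$$(1-\kappa^2/2)\,t+(\kappa^2/2)(\alpha\sigma/2).$$

The iterates therefore stay in the ball, and (b) follows by induction. $\Box$

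**Lemma 6.** *The constants $A_1,\dots,A_4,\zeta,N$ and a constant $K$ can be chosen so that the following holds. If $\delta_m\ge K(\varepsilon^{3/4}+w)$, then the list contains a pair with $\|a-a^*\|\le A_3\bar\varepsilon$ and $\|b-b^*\|\le A_3\bar\varepsilon$.*

**Proof of Lemma 6.** Consider the guess $d\in[\delta_m/2,\delta_m]$, together with guesses $x,y,\hat f$ within $\sqrt\varepsilon$ of the two true shifts and of $f_0$. By Lemmas 3 and 5(a), we can fix $A_1$ so that both errors after Step 1 are at most $r$.

In the rest of this proof, $c$ and $C$ do not depend on the constants still to be chosen. We repeatedly use the bound $\|E(U\xi)\|\le C(E\xi^2)^{1/2}$ for a random variable $\xi$. The constant $N$ is taken large enough for each application of Lemma 5. We treat Step 4 first, because it determines the accuracy required of the earlier steps.

*Step 4.* Let $A_3\bar\varepsilon\le\sigma\le\zeta d$ and $h=A_2\sigma$. Let $\theta$ be $k$-sparse with $\|\theta-a^*\|\le\sigma$, and put $R=U^{\rm T}(\theta-a^*)$. For $\varphi=\psi'$, the main term in (4) is

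$$-f_0h\big[\psi\{(G-R)/h\}+\psi(R/h)\big].$$

This equals $-f_0R\,I(G>0)$ unless $|R|>h/2$ or $0<G<2h$. On that exceptional event the difference is at most $C(h+|R|)$. By (L2) and (L3), the event has probability at most $C\exp(-cA_2^2)+C\sqrt{A_2\zeta}$. Hölder's inequality and Lemma 2(d) give

$$\frac{\|-S_{\psi'}(\theta,h)-B_1(\theta-a^*)\|_*}{\sigma}\le C\Big\{A_2\exp(-cA_2^2)+A_2(A_2\zeta)^{1/8}+A_2^2\zeta+\sqrt{\frac{A_2}{A_3}}+\frac1{A_3}\Big\}.$$

Choose $A_2\ge1$ large, then $\zeta\le1/(A_2C_0)$ small and $A_3\ge1$ large, so that the right side is at most $\kappa/16$. These choices ensure $h\in[\varepsilon,1]$. By Lemma 5, each run halves the error bound.

At the upper edge, with $R=U^{\rm T}(\theta-b^*)$, the main term in (4) equals $+f_0R\,I(G>0)$ off the corresponding exceptional event. The same argument applies with the opposite sign. Hence Step 4 reduces errors of at most $\zeta d$ to errors of at most $A_3\bar\varepsilon$.

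If $\zeta d\ge r$, Step 1 already supplies the required accuracy. Assume from now on that $\zeta d<r$.

*Step 2.* Let $\theta^*=(a^*+b^*)/2$. The initial error is at most $2r\le2^Jd$, and every $\sigma$ used lies in $[d,4r/\zeta]$. Let $h=A_4\sigma$ with $A_4\ge1$. Let $\theta$ be $k$-sparse with $\|\theta-\theta^*\|\le\sigma$, and put $R=U^{\rm T}(\theta-\theta^*)$.

On the event $G+2|R|\le h$, the main term in (4) equals $f_0GR/h$ for $\varphi=\psi$, and $-f_0G$ for $\varphi=\psi'$. Off this event, it differs from these values by at most $CG(1+|R|/h)$. Since $\|\Delta\|\le C\delta_m\le C\sigma$, the event fails with probability at most $C\exp(-cA_4^2)$. Consequently both

$$\Big\|S_\psi(\theta,h)-\frac dhB_2(\theta-\theta^*)\Big\|_*\qquad\text{and}\qquad\|S_{\psi'}(\theta,h)+f_0\Sigma\Delta\|_*$$

are bounded by

$$C\big\{\delta_m\exp(-cA_4^2)+h^2+\sqrt{h\varepsilon}+\bar\varepsilon\big\}\le Cd\,\eta,\qquad\text{where }\ \eta=\exp(-cA_4^2)+C'/K. \tag{7}$$

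Here we used $h\le4A_1A_4\sqrt\varepsilon/\zeta$ and $\delta_m\ge K(\varepsilon^{3/4}+w)$. The constant $C'$ depends on $A_4$ and $\zeta$, but not on $K$.

The field of Step 2 thus differs from $B_2(\theta-\theta^*)$ by at most $CA_4\eta\sigma$. By choosing first $A_4$ and then $K$ large, we can make $A_4\eta$ as small as we wish. Lemma 5 then applies with $\alpha=\zeta/4$. Each run provides a valid start for the next, and the final error is at most $\zeta d/4$.

*Step 3.* Take a radius $C_1d\ge\|\Delta\|$, with $C_1\ge1$ constant. For $k$-sparse $v$ within this distance of $\Delta$, the bound (7) and Lemma 2(a) give

$$\|g(v)-\Sigma(v-\Delta)\|_*\le Cd\,(\eta+\sqrt\varepsilon).$$

When $\eta$ and $\varepsilon_0$ are small enough, Lemma 5 yields $\|v-\Delta\|\le\zeta d/2$. By Lemma 5(a), the new $a$ and $b$ have errors at most $\zeta d$, as Step 4 requires.

Finally, the output lies in $\mathcal A_m$, because $A_3\bar\varepsilon+C\sqrt\varepsilon\le\varepsilon^{1/4}$ under (L4). $\Box$

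**Proof of Theorems 1 and 2.** Intersect the preceding events over the $M-1$ gaps. Take $A_5$ large, and consider either estimator with its own threshold $T$.

Suppose that $\delta_m\ge T/4$. The set being searched then contains a pair with $\varrho\le2A_3\bar\varepsilon$. For the exhaustive estimator this is $(a^*,b^*)$, and for the iterative estimator it is the pair of Lemma 6. The upper bound in (5) gives

$$W_n(\hat a_m,\hat b_m)\ge\bar G-C\bar\varepsilon. \tag{8}$$

The lower bound in (5) now gives $\min(\delta_m,\varrho)\le C\bar\varepsilon$ for the maximizer, where $C$ does not depend on $A_5$. For large $A_5$ we have $T/4>C\bar\varepsilon$. Hence both edges are estimated within $C\bar\varepsilon$.

By Lemma 4, every pair in $\mathcal A_m$ satisfies $W_n\le2\delta_m+C\bar\varepsilon$. Every declared gap therefore has $\delta_m\ge T/4$, and its edges are estimated within $C\bar\varepsilon$. Conversely, (8) and $\bar G\ge\delta_m/2$ show that every gap with $\delta_m>4T$ is declared.

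If some gap is declared, each $\hat\gamma_m$ is taken from an edge that is separated from level $\tau_m$ only by undeclared gaps. By Lemma 1(a),

$$\|\hat\gamma_m-\gamma_m\|\le C\bar\varepsilon+C\sum_{j\text{ undeclared}}\delta_j .$$

Every term of the sum is at most $4T$. The sum can be omitted when level $\tau_m$ adjoins a declared gap.

If no gap is declared, then all $\delta_j\le4T$. The true contrasts have norm at most $CT$ and are estimated by zero. By Lemma 3, each slope vector has error at most $C(\sqrt\varepsilon+T)$.

Since $T\le C\sqrt\varepsilon$, these statements prove all the error bounds in both theorems. The running time was given above. $\Box$

**Proof of Theorem 3.** By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there are at least $\exp\{cs\log(p/s)\}$ binary vectors of length $p-1$ with exactly $s-1$ ones and pairwise Hamming distances at least $(s-1)/2$. Normalize them to form a set $\mathcal U$ of unit vectors. Their pairwise distances are at least $1/\sqrt2$, and $\log|\mathcal U|\ge cn\varepsilon$.

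Fano's inequality then has the following consequence. There is a constant $c_2>0$ such that, for any laws $P_u$ and $P_0$ of one observation, any $\sigma>0$ and any estimator,

$$\max_{u\in\mathcal U}\mathrm{KL}(P_u,P_0)\le c_2\varepsilon\quad\Longrightarrow\quad\max_{u\in\mathcal U}P_u^{n}\big(\|\hat\beta-\sigma u\|\ge\sigma/4\big)\ge\tfrac12. \tag{9}$$

Let $P_u$ be model (3) with $\beta=\sigma u$ and $\sigma\le1$. Write $\xi=X^{\rm T}u$ and $G=\delta Z_1$, and let $f$ be the density of $e$. The map

$$\pi_G(y)=\min(y,0)+\max(y-G,0)$$

closes the gap $(0,G)$. Under $P_0$, let $Z$ keep its distribution, and let $Y$ have conditional density proportional to

$$f\{\pi_G(y)\}\exp\big[-\operatorname{dist}\{y,(0,G)^c\}/\sigma\big].$$

This law does not depend on $u$. Its normalizing constant is at most $1+\min(G,2\sigma)$. With expectations taken under $P_u$,

$$\mathrm{KL}(P_u,P_0)\le E\log\frac{f(e)}{f\{\pi_G(Y)\}}+\frac{E\operatorname{dist}\{Y,(0,G)^c\}}\sigma+E\min(G,2\sigma).$$

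Unless $|e|\le\sigma|\xi|$, we have $\pi_G(Y)=e+\sigma\xi$. The exceptional event has probability at most $\sigma|\xi|$ given $Z$. On it, both $\pi_G(Y)$ and $e+\sigma\xi$ lie within $2\sigma|\xi|$ of zero, so their values of $\log f$ differ by at most $C\sigma|\xi|(1+|\xi|)$. Since $E\log\{f(e)/f(e+\sigma\xi)\}=\sigma^2/2$, the first term is at most $C\sigma^2$.

Because $Y-\sigma\xi\notin(0,G)$, the distance in the second term is at most $\sigma|\xi|\,I(0<Y<G)$. Moreover, $P(0<Y<G\mid Z)\le\min(G,\sigma|\xi|)$. Altogether,

$$\mathrm{KL}(P_u,P_0)\le C\{\sigma^2+\min(\delta,\sigma)\}.$$

Apply (9) with $\sigma$ a small multiple of $\varepsilon$. If $\delta\le c\varepsilon$, apply it with $\sigma$ a small multiple of $\sqrt\varepsilon$. $\Box$

**Proof of Theorem 4.** Keep the preceding notation. Take $\sigma=c_3\sqrt\varepsilon$ for a small constant $c_3$, and let $\mathcal B=\{\sigma u:u\in\mathcal U\}$.

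*(a) The modified model.* Condition on $G=g$ and put $\eta=g/\sigma$. The assumption on $\delta$ ensures that $\eta\le1$. With $\phi$ the standard normal density, the joint density of $(\xi,Y)$ is

$$p_g(\xi,y)=\phi(\xi)f\{\pi_g(y-\sigma\xi)\}-\nu_y(\xi),\qquad \nu_y(\xi)=f(0)\phi(\xi)\,I(0<y-\sigma\xi<g).$$

Let $\mathsf P_j$ be the Legendre polynomials, and define

$$\mathcal K(t)=I(|t|\le1)\sum_{j=0}^{2D}\big(j+\tfrac12\big)\mathsf P_j(0)\mathsf P_j(t).$$

By orthogonality, $\int q\,\mathcal K=q(0)$ for every polynomial $q$ of degree at most $2D$. Since $|\mathsf P_j|\le1$ on $[-1,1]$, both $\|\mathcal K\|_\infty$ and $\int\mathcal K^2=\mathcal K(0)$ are at most $CD^2$.

For each $y$, put $x=y/\sigma$, $\varrho=1/(1+|x|)$ and $\mathcal K_\varrho(t)=\varrho^{-1}\mathcal K(t/\varrho)$. For a small constant $c_4$, define

$$\tilde\nu_y=\begin{cases}\nu_y*\mathcal K_\varrho&\text{if }\eta D^2\le c_4\varrho,\\ \nu_y&\text{otherwise.}\end{cases}$$

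Let $\tilde p_g$ be $p_g$ with $\nu_y$ replaced by $\tilde\nu_y$. By the reproducing property of $\mathcal K$, for every $y$,

$$\int\xi^j\,\tilde p_g(\xi,y)\,d\xi=\int\xi^j\,p_g(\xi,y)\,d\xi,\qquad0\le j\le2D. \tag{10}$$

We check that $\tilde p_g\ge0$. Only the first case of the definition needs attention. There $\eta\le\varrho$, so $\tilde\nu_y$ is supported on $|\xi-x|\le2\varrho$. On this interval, $\phi(\xi)\asymp\phi(x)$ and $f\{\pi_g(y-\sigma\xi)\}\ge c$. Also $\int\nu_y\le C\eta\phi(x)$, so

$$|\tilde\nu_y|\le C\eta D^2\phi(x)/\varrho\le Cc_4\phi(x).$$

Hence $\tilde p_g\ge0$ for small $c_4$. By (10) with $j=0$, it is a probability density.

Define $\tilde P_u$ as follows. Draw $Z_1$ as before, and draw $(\xi,Y)$ from $\tilde p_G$. Set $X=\xi u+X^\perp$, where $X^\perp$ is an independent standard normal vector on the orthogonal complement of $u$.

Let $\hat\beta$ have degree $D$. When the responses and the values of $Z_1$ are fixed, $\|\hat\beta-\sigma u\|^2$ is a nonnegative polynomial of degree at most $2D$ in each $X_i$. Applying (10) to each observation, and then Tonelli's theorem, gives

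$$E_{P_u^n}\|\hat\beta-\sigma u\|^2=E_{\tilde P_u^n}\|\hat\beta-\sigma u\|^2. \tag{11}$$

*Information in the modified model.* Now let $P_0$ be the law under which $Z$ has its original distribution and $Y$ is independent of $Z$ with density $f$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence. Therefore $\mathrm{KL}(\tilde P_u,P_0)\le2E_G(J_1+J_2)$, where

$$J_1=\iint\Big[\frac{f\{\pi_g(y-\sigma\xi)\}}{f(y)}-1\Big]^2\phi(\xi)f(y)\,d\xi\,dy,\qquad J_2=\iint\frac{\tilde\nu_y(\xi)^2}{\phi(\xi)f(y)}\,d\xi\,dy .$$

We can write $\pi_g(y-\sigma\xi)=y-t$ with $|t|\le\sigma(1+|\xi|)$. With $y'=y+\Phi^{-1}(t_1)$,

$$|f(y-t)/f(y)-1|\le|t|\,(|y'|+|t|)\exp(|ty'|).$$

Under $P_0$, the variables $\xi$ and $y'$ are independent and standard normal. Hence $J_1\le C\sigma^2$ for small $\sigma$.

For $J_2$, let $\phi^*(x)=\sup_{|t-x|\le1}\phi(t)$. We claim that, for every $y$,

$$\int\frac{\tilde\nu_y(\xi)^2}{\phi(\xi)}\,d\xi\le C\eta^2D^2(1+|x|)\,\phi^*(x).$$

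If $\eta D^2\le c_4\varrho$, this follows from $\|\nu_y*\mathcal K_\varrho\|_2\le\|\nu_y\|_1\|\mathcal K_\varrho\|_2$ and from $\phi(\xi)\asymp\phi(x)$ on the support. Otherwise, the left side is at most $\eta\phi^*(x)$, and $\eta D^2(1+|x|)>c_4$. This proves the claim. Substituting $y=\sigma x$ gives

$$J_2\le C\eta^2D^2\sigma\int\frac{(1+|x|)\phi^*(x)}{f(\sigma x)}\,dx\le\frac{C\delta^2D^2}\sigma .$$

Thus $\mathrm{KL}(\tilde P_u,P_0)\le C(\sigma^2+\delta^2D^2/\sigma)$. This is at most $c_2\varepsilon$ if we choose first $c_3$ small, and then the constant in the assumption $\delta D\le c\varepsilon^{3/4}$ small. By (9), the right side of (11) is at least $\sigma^2/32$ for some $u$. This proves (a).

*(b)* Let $\mu=E\{\xi\psi(Y/\sigma)\}$, which does not depend on $u$. Apply (4) with $\theta=0$ and $h=\sigma$ to obtain

$$\mu=-f(0)\,\delta\,E\{\xi\psi(\xi)\}+O(\delta^2/\sigma+\sigma^2).$$

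Under the assumptions of (b), $|\mu|\ge c\delta$ for large $n$. The variable $\sqrt{s-1}\,X_{ij}\psi(Y_i/\sigma)/\mu$ has mean $I(u_j\ne0)$. Its second moment is at most $Cs\sigma/\delta^2$, because $P(|Y|\le\sigma\mid Z)\le C\sigma$.

Split the sample into $L=\lceil\log(np)\rceil$ groups of size at least $\lfloor n/L\rfloor$, and average this variable within each group. Each average has variance at most $\nu=C\varepsilon^{3/2}/\delta^2$. Let $\hat\beta_j$ be $\sigma/\sqrt{s-1}$ times the product of the $L$ averages. This estimator has degree one. By independence of the groups,

$$E\|\hat\beta-\beta\|^2\le\sigma^2\big\{(1+\nu)^L-1+p\nu^L\big\}.$$

The right side is $o(\varepsilon)$, since $L\nu\to0$. $\Box$

## References

Belloni, A., Chernozhukov, V., 2011. $\ell_1$-penalized quantile regression in high-dimensional sparse models. Annals of Statistics 39, 82–130.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375.

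Chen, K., Lin, Y., Wang, Z., Ying, Z., 2017. Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chernozhukov, V., Hong, H., 2004. Likelihood estimation and inference in a class of nonregular econometric models. Econometrica 72, 1445–1480.

Damian, A., Pillaud-Vivien, L., Lee, J.D., Bruna, J., 2024. Computational-statistical gaps in Gaussian single-index models. Conference on Learning Theory.

Diakonikolas, I., Gao, C., Kane, D.M., Lafferty, J., Pensia, A., 2025. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. Advances in Neural Information Processing Systems.

Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. IEEE Symposium on Foundations of Computer Science, 73–84.

He, Q., Kong, L., Wang, Y., Wang, S., Chan, T.A., Holland, E., 2016. Regularized quantile regression under heterogeneous sparsity with application to quantitative genetic traits. Computational Statistics & Data Analysis 95, 222–239. arXiv:1511.00730.

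Jain, P., Tewari, A., Kar, P., 2014. On iterative hard thresholding methods for high-dimensional M-estimation. Advances in Neural Information Processing Systems 27.

Jiang, L., Bondell, H.D., Wang, H.J., 2014. Interquantile shrinkage and variable selection in quantile regression. Computational Statistics & Data Analysis 69, 208–219.

Jiang, L., Wang, H.J., Bondell, H.D., 2013. Interquantile shrinkage in regression models. Journal of Computational and Graphical Statistics 22, 970–986.

Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Massart, P., 2007. Concentration Inequalities and Model Selection. Springer.

Müller, D.W., Sawitzki, G., 1991. Excess mass estimates and tests for multimodality. Journal of the American Statistical Association 86, 738–746.

Pavlidis, N.G., Hofmeyr, D.P., Tasoulis, S.K., 2016. Minimum density hyperplanes. Journal of Machine Learning Research 17(156), 1–33.

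Schramm, T., Wein, A.S., 2022. Computational barriers to estimation from low-degree polynomials. Annals of Statistics 50, 1833–1858.

Smith, R.L., 1994. Nonregular regression. Biometrika 81, 173–183.

Wang, L., Wu, Y., Li, R., 2012. Quantile regression for analyzing heterogeneity in ultra-high dimension. Journal of the American Statistical Association 107, 214–222.

Yi, Y., Neykov, M., 2024. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. Bernoulli 30, 534–553.

Zheng, Q., Peng, L., He, X., 2015. Globally adaptive quantile regression with ultra-high dimensional data. Annals of Statistics 43, 2225–2258.

Zou, H., Yuan, M., 2008. Composite quantile regression and the oracle model selection theory. Annals of Statistics 36, 1108–1126.
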